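# The Error Exponent of Best Arm Identification with Means Known up to a Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification when the forecaster is given the $K$ reward distributions, but not their assignment to the arms. This oracle is the benchmark of Audibert, Bubeck and Munos (2010). Their bounds place the inverse of its error exponent between two hardness measures, $H_2$ and $H_1$, which can differ by a factor $\log K$. We close this gap and show that neither measure is the right one. For every instance of a one-parameter exponential family with a unique best arm, the exponent is $1/H^*$, up to factors depending only on the ratio of the extreme variances over the range of the means. Here $H^*$ is the value of an explicit max–min problem over partitions of the suboptimal means into intervals. The formula is exact to first order when the variance ratio is bounded and no spacing between consecutive means is of a critical size. This covers any fixed instance whose suboptimal arms are replicated many times. Exchanging the maximum and the minimum gives a closed form that loses a factor $O(\log\log K)$, and this loss does occur.

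## 1 Introduction

In best arm identification with a fixed budget, a forecaster spends $n$ pulls on $K$ arms and then names the arm it believes to have the largest mean. The error probability of a good forecaster decays exponentially in $n$. To attach an exponent to a single instance, one must exclude the forecaster that names the right arm without sampling. Audibert, Bubeck and Munos (2010) do so by revealing the distributions and hiding only their order. For Bernoulli rewards with means bounded away from 0 and 1, they prove that the exponent of this oracle lies between constant multiples of $1/H_1$ and $1/H_2$. They ask whether the logarithmic gap can be closed.

Later work has mostly addressed forecasters that do not know the means. Carpentier and Locatelli (2016) show that adapting to an unknown hardness costs a factor $\log K$. Komiyama et al. (2022), Degenne (2023), Goldberger (2026) and Khair and Komiyama (2026) study the exponents that one forecaster can reach on all instances at once. These lower bounds compare instances with different lists of means, so they do not apply to the oracle. (The "static oracle" of some of these papers is a different benchmark, namely a non-adaptive allocation tuned to the labelled instance.)

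Permutations are also central in the fixed-confidence results of Simchowitz et al. (2017), Chen et al. (2017) and Aronow et al. (2026), which do not determine a fixed-budget exponent. Finally, the oracle faces an identification problem in the sense of Bechhofer et al. (1968), and an active test between $K!$ hypotheses. For such tests, Nitinawarat et al. (2013) give bounds on the exponent that do not match in general.

We determine the exponent of the oracle. What $H_1$ and $H_2$ miss is that the oracle can *count*. Suppose that the best arm has returned poor rewards, so that all $K$ arms look suboptimal. There are only $K-1$ suboptimal distributions. Hence, however these are divided into groups, some group appears to have too many members, and the forecaster can concentrate its pulls there. Small groups contain few arms to examine, but a boundary between two close means is expensive to verify. The hardness of the problem is set by this trade-off.

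## 2 Problem setup

The rewards come from a regular one-parameter natural exponential family $(\nu_x)$, indexed by its mean $x$, with variance $V(x)$. Bernoulli distributions and Gaussian distributions of fixed variance are examples. The forecaster knows the family and the list
$$\mu_1>\mu_2\ge\dots\ge\mu_K .$$
We call the indices of this list *ranks*. Arm $v$ has mean $\mu_{\sigma(v)}$ for an unknown permutation $\sigma$. After at most $n$ adaptively chosen pulls, the forecaster recommends an arm $J_n$. Let
$$e_n=\max_\sigma\mathbb P_\sigma(\sigma(J_n)\ne1),$$
and let $e_n^*$ be the infimum of $e_n$ over all forecasters. We write $E^-$ and $E^+$ for the lower and upper limits of $-\frac1n\log e_n^*$.

With $\Delta_i=\mu_1-\mu_i$, the classical hardness measures are
$$H_1=\Delta_2^{-2}+\sum_{i\ge2}\Delta_i^{-2}\qquad\text{and}\qquad H_2=\max_{i\ge2}i\Delta_i^{-2}.$$

Let $V_-$ and $V_+$ be the extreme values of $V$ on $[\mu_K,\mu_1]$. Set $\chi=V_+/V_-$ and $d(x,y)=|x-y|/\sqrt{2V_+}$. The divergence
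$$\mathrm{kl}(x,y)=\mathrm{KL}(\nu_x,\nu_y)=\int_x^y\frac{t-x}{V(t)}\,dt$$
increases when either argument moves away from the other. On $[\mu_K,\mu_1]$ it satisfies
$$d^2\le\mathrm{kl}\le\chi d^2,\qquad \Big|\sqrt{\mathrm{kl}(x,y)}-\sqrt{\mathrm{kl}(x',y)}\Big|\le\chi\,d(x,x').\tag{1}$$
The second property follows from the first and from $|\partial_x\mathrm{kl}(x,y)|\le|x-y|/V_-$.

We now define the new hardness measure. A *network* is a nonnegative $K\times K$ matrix $f$ such that
$$\sum_jf(i,j)\,\mathrm{kl}(\mu_i,\mu_j)\le1\qquad\text{for every }i.\tag{2}$$
We call the left-hand side the *cost* of row $i$. The *load* of a set of ranks $W$ is
$$f(W)=\sum_{i\in W}\sum_{j\notin W}f(i,j).$$
A *partition* $\mathcal P$ always means a partition of $\{2,\dots,K\}$ into intervals, called *cells*. We set
$$H^*=\max_f\ \min_{\mathcal P}\ \max_{W\in\mathcal P}f(W).$$
Informally, $f(i,j)$ is proportional to the probability that an arm which looks like rank $i$ has rank $j$.

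The partition with one cell shows that $H^*$ is finite. The maximum is attained, because entries can be capped at $H^*$. The network whose only nonzero entry is $f(2,1)$ gives
$$H^*\ge1/\mathrm{kl}(\mu_2,\mu_1).\tag{3}$$

For $i\ge2$, let $s_i=d(\mu_{i-1},\mu_i)$ be the $i$-th *spacing*. The instance is *$\eta$-regular* if no $H^*s_i^2$ lies in $(\eta,1/\eta)$.

**Theorem 1** *Every instance satisfies*
$$\frac1{16\chi^3H^*}\le E^-\le E^+\le\frac{36\chi}{H^*}.$$
*If the instance is $\eta$-regular and $\varepsilon=\chi\eta^{1/3}\le1/8$, then*
$$\frac1{(1+5\varepsilon)H^*}\le E^-\le E^+\le\frac{1+\varepsilon}{H^*}.$$

Suppose that each suboptimal arm of a fixed instance is replicated $m$ times. Entries between equal means cost nothing, so only partitions that keep equal means together matter, and $H^*\ge m/\mathrm{kl}(\mu_2,\mu_1)$. The instance is therefore $O(1/m)$-regular, and $H^*E^\pm\to1$. Some condition is needed for this conclusion: for two Gaussian arms, the log-likelihood ratio has the same law whichever arm is pulled, and $H^*E^\pm=1/4$.

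To compare with $H_1$ and $H_2$, let $H_3$ be defined like $H^*$, with $(\mu_i-\mu_j)^2$ replacing the divergence in (2). Then
$$2V_-H_3\le H^*\le2V_+H_3 .$$
Exchanging the outer maximum and the minimum in $H_3$ gives, with $1/0=\infty$,
$$H_4=\min_{\mathcal P}\ \max_{W\in\mathcal P}\ \sum_{i\in W}\ \max_{j\notin W}\frac1{(\mu_i-\mu_j)^2}.$$
Dynamic programming computes $H_4$ in $O(K^3)$ operations.

**Theorem 2** *There are numerical constants $c,c'>0$ such that every instance satisfies*
$$H_2/16\le H_3\le H_4\le H_1,\tag{4}$$
$$H_4\le c\,\log\log(8K)\,H_3,\tag{5}$$
*and such that $H_4\ge c'(\log\log K)H_3$ for some instances with arbitrarily large $K$.*

**Outline.** Section 3 gives the algorithm and Section 4 the lower bound. Both results hold at finite budgets, and together they prove Theorem 1. Section 5 proves Theorem 2.

**Examples.** Take Gaussian rewards of variance 1, so that $\chi=1$ and $H^*=2H_3$.

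(a) Let $\Delta_i=\theta\sqrt i$ for $i\ge2$. Then $H_2=\theta^{-2}$, and $H_1$ is of order $\theta^{-2}\log K$. In the definition of $H_3$, take $f(i,1)=\frac12\Delta_i^{-2}$ and, for $i\ge3$, $f(i,i-1)=\frac12(\Delta_i-\Delta_{i-1})^{-2}$. For $k\ge3$,
$$f(k,k-1)\ge2(k-1)\theta^{-2}\ge\sum_{2\le i<k}f(i,1).$$
So the last cell of any partition has load at least $\sum_{i\ge2}f(i,1)\ge H_1/4$. The exponent is of order $1/H_1$.

(b) Now round these gaps up to $\Delta_i=\theta\,2^{\lceil\log_4i\rceil}$. Fewer than $4^t$ arms have gap $\theta2^t$, and every other mean is at distance at least $\theta2^{t-1}$ from theirs. Hence $H_4\le4\theta^{-2}$, and the exponent is of order $1/H_2$. No gap has changed by more than a factor 2, yet the exponent has grown by a factor of order $\log K$.

(c) Take $m$ arms of gap $\theta$ and $4m$ arms of gap $2\theta$. In an optimal network, the rows of the first group spend their whole cost on rank 1. Let the second group spend a fraction $t$ on rank 1 and the rest on the first group. In units of $m/\theta^2$, the two relevant partitions have largest loads $1+t$ and $4-3t$. Thus $H_3=7/4$ in these units, whereas $H_2\to5/4$ and $H_1\to2$. As $m\to\infty$, the exponent is equivalent to $2\theta^2/(7m)$.

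## 3 Pigeonhole algorithm

The algorithm keeps an estimate $y_v$ of each mean, and tries to pull arms whose estimates are wrong. If an arm looks optimal, it pulls that arm. Otherwise, it uses a probability vector $w$ attaining
$$\gamma(y)=\max_w\ \min_\sigma\ \sum_vw_v\,\mathrm{kl}(y_v,\mu_{\sigma(v)}).\tag{6}$$
By duality for the assignment problem, this is a linear program of size $O(K^2)$. The algorithm does not need to compute $H^*$.

Tracking a max–min allocation computed from earlier batches is an idea of Komiyama et al. (2022); see also Komiyama et al. (2025). The new step is the evaluation of (6) in Lemma 1.

> **Parameter:** a number of blocks $N$, with $K<N\le n$. Let $b=\lfloor n/N\rfloor$.
>
> To *refresh* arm $v$, pull it $b$ times, let $y_v$ be the average of these $b$ rewards projected on $[\mu_K,\mu_1]$, and set its credit $c_v$ to 0.
>
> Refresh every arm once, and set all scores $z_v$ to 0. Then run $N-K$ phases:
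>
> (1) If some $y_v$ exceeds $(\mu_1+\mu_2)/2$, let $w$ be the point mass at one such arm (a *check* of $v$). Otherwise, let $w$ attain (6) (a *search*).
>
> (2) Let $\tau$ be the largest number with $c_v+\tau w_v\le1$ for all $v$. Add $\tau w_v$ to each $c_v$. In a check of $v$, also add $\tau$ to $z_v$.
>
> (3) Refresh one arm whose credit equals 1.
>
> Recommend an arm with the largest score.

Figure 1: The Pigeonhole algorithm.

**Theorem 3** *Let $\gamma_*=1/(16\chi^3H^*)$. For every $\lambda\in(0,1)$, the Pigeonhole algorithm satisfies*
$$e_n\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^N\exp\big(-\lambda(N-K)\,b\,\gamma_*\big).$$
*If the instance is $\eta$-regular and $\varepsilon=\chi\eta^{1/3}\le1/8$, the same bound holds with $\gamma_*=1/((1+5\varepsilon)H^*)$.*

Taking $N=K+\lceil\sqrt n\rceil$, and letting $n\to\infty$ and then $\lambda\to1$, gives $E^-\ge\gamma_*$. Taking $N=2K$ and $\lambda=1/2$ gives
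$$e_n\le9^K\exp(-n\gamma_*/8)\qquad\text{for }n\ge2K.$$

The proof uses the reward distributions only through Chernoff's bound. For arbitrary rewards in $[0,1]$ with the given means, one can therefore run the algorithm with $\mathrm{kl}(x,y)=2(x-y)^2$ and $\chi=1$. Hoeffding's inequality then gives $e_n\le9^K\exp(-n/(64H_3))$ for $n\ge2K$.

Here and in Section 4, a *void* is a pair $0<r\le R$ such that no spacing lies in $(r,R)$. Any pair with $r=R$ is a void. A spacing is *short* if it is at most $r$. Otherwise it is *long*, and it is then at least $R$.

**Lemma 1** *Let $(r,R)$ be a void such that $s_2$ is long and $\chi H^*r^2<1$. Let $0<\rho\le R/(2\chi)$. If all $y_v$ lie in $[\mu_K,(\mu_1+\mu_2)/2]$, then*
$$\frac1{\gamma(y)}\le\frac1{\rho^2}+\frac{H^*}{(1-\chi H^*r^2)(1-\chi\rho/R)^2}.$$

**Proof:** Write $\gamma=\gamma(y)$. We may assume $\gamma<\rho^2$. By the minimax theorem, there is a doubly stochastic matrix $M$ with
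$$\sum_jM(v,j)\,\mathrm{kl}(y_v,\mu_j)\le\gamma\qquad\text{for every }v.$$
We turn $M$ into a network.

Cut $\{1,\dots,K\}$ at the long spacings, and call the pieces *clusters*. Let
$$A_v=\{i:d(y_v,\mu_i)<\rho\},\qquad m_v=\sum_{i\in A_v}M(v,i).$$
Markov's inequality and (1) give $m_v\ge1-\gamma/\rho^2>0$. Since $2\rho\le R$, the set $A_v$ lies in a single cluster $C_v$. This is not the cluster $\{1\}$, because $d(y_v,\mu_1)\ge s_2/2\ge\rho$. Define
$$f(i,j)=\sum_{v:\ i\in A_v,\ j\notin C_v}\frac{M(v,i)M(v,j)}{m_v}\ +\ \mathbb 1\{j=i-1,\ s_i\text{ short}\}.$$

For $i\in A_v$ and $j\notin C_v$, we have $\mathrm{kl}(\mu_i,\mu_j)\ge R^2$. So (1) gives
$$\mathrm{kl}(y_v,\mu_j)\ge(1-\chi\rho/R)^2\,\mathrm{kl}(\mu_i,\mu_j).$$
The columns of $M$ sum to 1, so every row of $f$ has cost at most
$$g=\chi r^2+\frac{\gamma}{(1-\gamma/\rho^2)(1-\chi\rho/R)^2}.$$

Consider any partition. If one of its cells starts at a rank $i$ with $s_i$ short, that cell has load at least 1. Otherwise, every cell is a union of clusters. There are $K$ arms and $K-1$ suboptimal ranks, so some cell $W$ contains $C_v$ for at least $|W|+1$ arms $v$. The corresponding rows of $M$ put total mass at most $|W|$ on $W$. Therefore
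$$f(W)\ge\sum_{v:\,C_v\subseteq W}\ \sum_{j\notin W}M(v,j)\ge1.$$
The network $f/g$ thus shows that $H^*\ge1/g$, which rearranges to the claim. ∎

**Proof of Theorem 3:** **First step: The value of a phase.** We claim that $s_2^2/8\ge\gamma_*$, and that $\gamma(y)\ge\gamma_*$ in every search. By (1) and (3), $H^*s_2^2\ge1/\chi$.

In the general case, this proves the first claim. For the second, apply Lemma 1 with $r^2=R^2=1/(2\chi H^*)$ and $\rho=R/(2\chi)$. It gives $1/\gamma(y)\le8\chi^3H^*+8H^*$.

In the regular case, take $r^2=\eta/H^*$ and $R^2=1/(\eta H^*)$. Since $\eta<1/\chi$, the spacing $s_2$ is long, and $s_2^2/8\ge1/(8\eta H^*)\ge\gamma_*$. With $\rho=\eta^{1/3}R$, Lemma 1 gives
$$1/\gamma(y)\le\big(\varepsilon+(1-\varepsilon)^{-3}\big)H^*\le(1+5\varepsilon)H^*.$$

**Second step: An error forces large deviations.** Let $S$ be the sum, over all $N$ refreshes, of $\mathrm{kl}(y_v,\mu_{\sigma(v)})$, where $v$ is the refreshed arm and $y_v$ its new estimate. An arm receives at most one unit of credit while a given estimate is in use. Hence
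$$S\ge\sum_{\text{phases}}\tau\sum_vw_v\,\mathrm{kl}(y_v,\mu_{\sigma(v)}).$$
Each phase removes one unit of credit, so the durations $\tau$ add up to at least $N-K$.

In a search, the inner sum is at least $\gamma_*$. In a check of a suboptimal arm, it is at least $s_2^2/4\ge2\gamma_*$. If the recommendation is wrong, some suboptimal arm has a score at least that of the best arm. Checks of suboptimal arms then account for at least half of the total duration of checks. An error therefore implies $S\ge(N-K)\gamma_*$.

**Third step: Concentration.** Let $X$ be $b$ times one term of $S$. Conditionally on the past, Chernoff's bound gives $\mathbb P(X\ge t)\le2e^{-t}$. The conditional expectation of $e^{\lambda X}$ is thus at most $(1+\lambda)/(1-\lambda)$. Multiplying over the $N$ refreshes and applying Markov's inequality to $e^{\lambda bS}$ concludes the proof. ∎

## 4 Lower bound

The next result shows that the forecaster cannot do substantially better than this counting argument.

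**Theorem 4 (Lower bound)** *For every instance, every forecaster and every $n$,*
$$e_n\ge\tfrac14\exp\big(-36\chi\,n/H^*\big).$$
*If the instance is $\eta$-regular and $\varepsilon=\chi\eta^{1/3}\le1/8$, then*
$$e_n\ge\tfrac14\exp\big(-(1+\varepsilon)\,n/H^*\big).$$

Following Audibert et al. (2010), we run the forecaster on a reference problem from which the best distribution is missing. Their reference problem duplicates one suboptimal distribution, and they return to the true list by shifting distributions along a chain. Ours may delete and duplicate many distributions, at positions read from an optimal network. The positions are chosen so that every overfull interval has a large load. The max-flow min-cut theorem then provides a random return to the true list that changes each arm very little on average.

**Proof:** Write $H=H^*$. Fix a void $(r,R)$ such that $H'=H-4/R^2>0$, and set
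$$g=(1+\chi Hr^2)/H'.$$

**First step: The reference problem.** Start from an optimal network, and add $H$ to its entry $(i,i-1)$ whenever $s_i$ is short. Call the result $f$. Each row of $f$ has cost at most $1+\chi Hr^2$, and at most 1 if $s_i$ is long.

An interval $W$ is *light* if $f(W)<H$. For $1\le i\le K$, let $u_i=0$ if $\{i+1,\dots,K\}$ is a disjoint union of light intervals, and $u_i=1$ otherwise. Let $u_0=0$. Then $u_K=0$, and $u_1=1$ by the definition of $H$. A light interval cannot start at a short spacing, so
$$u_{i-1}=0\ \text{ and }\ 2\le i\le K\quad\Longrightarrow\quad s_i\text{ is long}.\tag{7}$$

The reference problem contains $1+u_{i-1}-u_i$ arms of mean $\mu_i$. These numbers lie in $\{0,1,2\}$ and sum to $K$. A rank is *absent* if its number is 0. In particular, rank 1 is absent. Let $q(v)$ be the rank of arm $v$ in this problem.

An interval $W=\{k,\dots,l\}$ receives $|W|+u_{k-1}-u_l$ arms. It is therefore *overfull* only when $u_{k-1}=1$ and $u_l=0$, and then by exactly one arm. We claim that in this case
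$$\sum_{v:\,q(v)\in W}\ \sum_{j\notin W}f(q(v),j)\ge H'.\tag{8}$$

Indeed, $W$ is not light, for otherwise $u_l=0$ would imply $u_{k-1}=0$. So $f(W)\ge H$, and it remains to bound the contribution of the absent ranks of $W$. By (7), $s_i$ is long for each such rank $i$, and $s_{l+1}$ is long if $l<K$. The $t$-th absent rank from the left is thus at $d$-distance at least $tR$ from every rank below $k$. Likewise, the $t$-th from the right is at distance at least $tR$ from every rank above $l$. Their rows have cost at most 1, so together they contribute at most $2\sum_{t\ge1}(tR)^{-2}\le4/R^2$. This proves (8).

**Second step: A flow.** We construct a doubly stochastic matrix $M$ such that
$$\sum_jM(v,j)\,\mathrm{kl}(\mu_{q(v)},\mu_j)\le g\qquad\text{for every }v.\tag{9}$$

Consider the following flow problem. Each rank can supply one unit, and each arm can absorb one unit. For each $j\ne q(v)$, arm $v$ has a pipe of capacity $f(q(v),j)/H'$. This pipe can be fed by all ranks between $q(v)$ and $j$, both included. Arm $v$ also has a pipe of infinite capacity, fed by rank $q(v)$ alone.

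Take a cut, and let $W$ be the set of ranks whose supply it severs. Let $a_v$ be the total capacity of the pipes of $v$ that can be fed from outside $W$. Note that $a_v=\infty$ when $q(v)\notin W$. The cut has capacity at least
$$|W|+\sum_v\min(1,a_v)=K-\big(|q^{-1}(W)|-|W|\big)+\sum_{v:\,q(v)\in W}\min(1,a_v).$$

Split $W$ into maximal intervals. A pipe that leaves one of them can be fed by a rank adjacent to that interval, and this rank is outside $W$. An overfull maximal interval contributes 1 to the term in parentheses and, by (8), at least 1 to the last sum. The other maximal intervals contribute at most 0 to the term in parentheses. So every cut has capacity at least $K$, and there is a flow of value $K$.

Let $M(v,j)$ be the amount that rank $j$ sends to arm $v$. This matrix is doubly stochastic. By monotonicity of the divergence, each unit passing through the pipe of $v$ indexed by $j$ adds at most $\mathrm{kl}(\mu_{q(v)},\mu_j)$ to the left-hand side of (9). The bound on the row costs of $f$ then gives (9).

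**Third step: A change of measure.** Suppose that (9) holds and that $M(v,1)\le\alpha\le1/2$ for all $v$. By Birkhoff's theorem, there is a random permutation $\sigma$ with $\mathbb P(\sigma(v)=j)=M(v,j)$.

Let $P$ be the joint law of $\sigma$ and of the game played with means $\mu_{\sigma(v)}$. Let $Q$ be the joint law of $\sigma$ and of an independent game played on the reference problem. Let $T_v$ be the number of pulls of arm $v$. The chain rule for the divergence (see Kaufmann et al., 2016) gives
$$\mathrm{KL}(Q,P)=\sum_v\mathbb E_Q[T_v]\sum_jM(v,j)\,\mathrm{kl}(\mu_{q(v)},\mu_j)\le ng.$$

The event $A=\{\sigma(J_n)\ne1\}$ satisfies $Q(A)\ge1-\alpha$ and $P(A)\le e_n$. The data-processing inequality gives $Q(A)\log(1/P(A))\le\mathrm{KL}(Q,P)+\log2$. Hence
$$e_n\ge\tfrac14\exp\big(-ng/(1-\alpha)\big).\tag{10}$$

**Fourth step: Choice of the void.** Let $\kappa=\mathrm{kl}(\mu_2,\mu_1)$. Since $q(v)\ge2$, inequality (9) implies $M(v,1)\le g/\kappa$.

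In the general case, take $r^2=R^2=8/H$, so that $g\le18\chi/H$. If $g\le\kappa/2$, apply (10) with $\alpha=1/2$. If $g>\kappa/2$, use instead $q(v)=\max(v,2)$, and let $M$ be the average of the identity matrix and the matrix of the transposition $(1\ 2)$. Then (9) holds and $M(v,1)\le1/2$, so (10) applies again.

In the regular case, take $r^2=\eta/H$ and $R^2=1/(\eta H)$. Then $gH=(1+\chi\eta)/(1-4\eta)$. As in Section 3, $s_2$ is long, so $\kappa\ge R^2$ and we can take $\alpha=\eta gH\le1/2$. Since $\eta\le1/512$ and $\chi\eta\le\varepsilon/64$,
$$\frac{gH}{1-\alpha}\le\frac{1+\chi\eta}{1-6\eta}\le1+\varepsilon .$$
This concludes the proof. ∎

## 5 Proofs

This section proves Theorem 2. We place rank $i$ at $x_i=\mu_1-\mu_i$, so that $0=x_1<x_2\le\dots\le x_K$. The cost of row $i$ now means $\sum_jf(i,j)(x_i-x_j)^2$. The quantities $H_1,\dots,H_4$ scale in the same way, so we may rescale the positions freely.

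### 5.1 Proof of Inequalities (4)

The inequality $H_3\le H_4$ is the max–min inequality. The partition with one cell gives $H_4\le H_1$.

Let $l\ge2$ attain $H_2$, and set $h=x_l/(l-1)$. Let $k$ be the largest minimizer of $x_i-ih$ over $1\le i\le l$. The values at $1$ and $l$ are equal, so $k\ge2$. Moreover, $x_k-x_j\le(k-j)h$ for all $j<k$. Setting
$$f\big(k+1-i,\ \max(1,k-2i)\big)=(2ih)^{-2},\qquad1\le i\le k-1,$$
therefore defines a network.

In any partition, the cell containing $k$ starts at $k+1-m$ for some $1\le m\le k-1$. For each $i$ with $m/2\le i\le m$, the entry above leaves this cell. Its load is thus at least
$$\frac m2\,(2mh)^{-2}\ge\frac{l-1}{8x_l^2}\ge\frac{H_2}{16}.\qquad∎$$

### 5.2 Proof of Inequality (5)

The difficulty is that a row may be needed at many distance scales. We show that each row can restrict itself to $O(\log\log K)$ of them.

Rescale so that $H_4=2$. Every partition then has a cell $W=\{k,\dots,l\}$ for which
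$$\sum_{i\in W}(x_i-x_{k-1})^{-2}\ge1,\tag{11}$$
or for which the mirror inequality holds with $x_{l+1}$. Let
$$L=\lceil\log_4K\rceil+2,\qquad B=2\lceil\log_2L\rceil+14.$$
We build a matrix with row costs at most $B+1$ that gives load at least $1/16$ to every interval satisfying (11). Adding the mirror construction and normalizing gives $H_3\ge1/(32(B+1))$, which proves (5).

**First step: The matrix.** Start from zero, and put 1 in entry $(i,i-1)$ whenever $x_i-x_{i-1}\le1$. Call an integer $s\ge1$ *sparse for $i$* if
$$\big|\{j\le i:\ x_i-x_j\le2^{s-1}\}\big|\le2\cdot4^s.$$
For each of the $B$ smallest such integers $s$, add $4^{-s}$ to entry $(i,j)$, where $j$ is the smallest rank with $x_i-x_j\le2^s$. Each addition costs at most 1.

**Second step: The useful scales.** Let $W$ satisfy (11). If $x_k-x_{k-1}\le1$, its load is at least 1. Otherwise, all terms in (11) are below 1, so some initial segment $W'$ of $W$ has a sum in $[1,2]$. For $s\ge1$, let
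$$A_s=\{i\in W':\ 2^{s-1}<x_i-x_{k-1}\le2^s\},\qquad a_s=4^{-s}|A_s|.$$
Then $1/4\le\sum_sa_s\le2$.

If $i\in A_s$, every $j\le i$ with $x_i-x_j\le2^{s-1}$ belongs to $A_1\cup\dots\cup A_s$. This union has at most $2\cdot4^s$ elements, so $s$ is sparse for $i$.

Call $s$ *useful* if $a_s\ge1/(16L)$. The scales above $L$ contribute at most $1/64$ to $\sum_sa_s$. The scales up to $L$ that are not useful contribute at most $1/16$. So the useful scales contribute at least $1/8$.

**Third step: Most rows serve a useful scale.** Fix a useful $s$, and let $0\le t<s$. The positions of $A_s$ are covered by $2^t$ intervals of length $2^{s-t-1}$. Within each of them, $s-t$ can be sparse only for the first $2\cdot4^{s-t}$ ranks. The fraction of $A_s$ for which $s-t$ is sparse is therefore at most $32L\,2^{-t}$.

On average over $A_s$, the number of sparse scales up to $s$ is thus at most
$$\sum_{t\ge0}\min(1,32L\,2^{-t})\le\lceil\log_2L\rceil+7=B/2.$$
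By Markov's inequality, at least half of the rows in $A_s$ have $s$ among their $B$ smallest sparse scales. Each of them sends $4^{-s}$ to a rank below $k$. Summing over the useful scales gives a load of at least $1/16$. ∎

### 5.3 Tightness of Inequality (5)

We build an instance in which every possible cut is expensive, but no single network makes all of them expensive.

**First step: The instance.** Fix an integer $p\ge1$, and set $B=2^p$, $Z=8B^2$ and $G=4pZ$. For $g=1,\dots,G$, we build a tree of intervals of depth $Z$ with root $[\ell_g,2\ell_g]$, where $\ell_g=4^gpZ(4B)^Z$.

Consider an interval of depth less than $Z$, with length $\lambda$ and right endpoint $z$. It carries a *pile* of $\lambda^2/(pZ)$ arms at $z$, and has the $B$ children
$$\Big[z-\frac{(b+1)\lambda}{4B},\ z-\frac{b\lambda}{4B}\Big],\qquad b=1,\dots,B.$$
The children lie in the right half of their parent. The endpoints of each interval are multiples of its length, and this length is a multiple of $pZ$.

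A leaf with digits $b_1,\dots,b_Z$ is *good* if
$$\frac1Z\sum_{t=1}^ZB^2/b_t^2\ge p/4.$$
Draw the digits independently, with $\mathbb P(b)=2b/(B(B+1))$. The mean of $B^2/b^2$ is at least $\sum_{b\le B}1/b\ge\max(1,p/2)$, and its variance is at most $B^2$ times its mean. By Chebyshev's inequality, the random leaf is good with probability at least $1/2$.

Finally, put the best arm at 0. Put one *background* arm at each integer of $[p,2\ell_G]$ that is not interior to a good leaf. No pile is interior to a leaf. We have $\log K=O(p4^p)$, so $\log\log K=O(p)$.

**Second step: $H_4\ge1$.** Consider the last cell $\{k,\dots,K\}$ of a partition, and the sum $\sum_{i\ge k}(x_i-x_{k-1})^{-2}$.

- If $k=2$, the $G$ root piles contribute $1/(4pZ)$ each.
- If $x_k-x_{k-1}\le1$, the first term is at least 1.
- Otherwise, $[x_{k-1},x_k]$ is a good leaf. The pile of its ancestor of depth $t-1$ and length $\lambda$ lies in the cell, within $b_t\lambda/(2B)$ of $x_{k-1}$. It contributes at least $4B^2/(pZb_t^2)$.

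In each case the sum is at least 1.

**Third step: $H_3\le162/p$.** Fix a network $f$ and one tree. For a leaf of this tree, let $X$ be the sum of $f(i,j)$ over the pairs such that $i$ is in a pile of the tree and the segment from $x_i$ to $x_j$ contains the leaf. We bound $\mathbb EX$ for the random leaf, one depth at a time.

Condition on the ancestor at a given depth, of length $\lambda$. A segment of length $h$ starting at its pile contains the leaf only if the next digit is at most $4Bh/\lambda$. This has probability at most $32h^2/\lambda^2$. Since each row has cost at most 1, this pile contributes at most $32/(pZ)$ in expectation.

The other piles of the same depth sit at distinct multiples of $\lambda$. They contribute at most
$$\frac1{pZ}\sum_{a\ge1}\Big((a-\tfrac12)^{-2}+a^{-2}\Big)\le\frac7{pZ}.$$
Hence $\mathbb EX\le39/p$, and some good leaf has $X\le78/p$.

Cut the ranks at one such leaf in each tree, and consider a cell of the resulting partition. Its boundaries are gaps of length at least $p$, so its background arms contribute at most $2\sum_{a\ge p}a^{-2}\le4/p$ to its load.

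The cell meets at most two trees. For such a tree $g$, the entries from its piles that cross its own cut contribute at most $78/p$. Any other entry from these piles that leaves the cell spans a distance of at least $\ell_g/2$. The piles of the tree hold at most $2\ell_g^2/(pZ)$ arms, so these entries contribute at most $8/(pZ)\le1/p$.

Every load is therefore at most $162/p$. We conclude that $H_4/H_3\ge p/162\ge c'\log\log K$. ∎

## 6 Conclusion

For one-parameter exponential families with a bounded variance ratio, the error exponent of the oracle is of order $1/H^*$ on every instance with a unique best arm. It equals $1/H^*$ to first order on regular instances. Both ends of the range left open by Audibert et al. (2010) are attained. The position of an instance in this range depends on the spacings between its suboptimal means, and is not determined by the orders of magnitude of the gaps.

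Several questions remain open. (i) The finite-budget form of Theorem 3 has a prefactor $9^K$, so our bounds match only once $n$ is at least of order $K(1+H^*)$. What is the optimal error at smaller budgets? (ii) Can $H^*$ be computed within a constant factor in polynomial time? Theorem 2 gives only a factor $O(\chi\log\log K)$. (iii) The lower bound uses the ordering of the distributions along a line. What replaces partitions into intervals for families with several parameters?
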